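# Unknown Links Revisited: Multinomial Probit with Unknown Covariance Is Hard to Learn, Assuming Noisy Parity Is

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies generalized linear models with $k$ classes and an unknown monotone link. We consider links obtained by adding noise to the class scores and reporting the largest. For these links polynomially many samples suffice, but we show that polynomial time does not, under a standard assumption. Our main result concerns the multinomial probit model, where the noise is Gaussian with unknown covariance. If learning parity with noise is hard for polynomial-size circuits, then no polynomial-time learner comes within $k^{-6}$ of the Bayes error for every feature distribution, whatever the form of its output. This holds with isotropic features, bounded scores and a two-factor covariance of polynomial condition number. For statistical query algorithms it holds unconditionally. We prove two further statistical query lower bounds: one exponential in $k$ for estimating class probabilities to inverse polynomial accuracy under unknown i.i.d. noise, and one superpolynomial at constant excess error under general noise.

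## 1 Introduction

The question of this paper is whether the weights and the link of a multi-class generalized linear model (GLM) can be learned together when the number of classes is large. The model is $\mathbb E[y\mid x]=g(Wx)$, where $x\in\mathbb R^d$, $y$ indicates one of $k$ classes, and $g$ is the gradient of a convex function. For two classes, the Isotron and its successors learn any monotone Lipschitz link in polynomial time (Kalai & Sastry, 2009; Kakade et al., 2011).

Agarwal et al. (2014) formulated the multi-class problem and named a statistical and a computational difficulty. The first is that arbitrary convex potentials in $k$ variables need exponentially many samples. They therefore placed the inverse link in the span of a given dictionary, and proved convergence of a least squares method for noiseless labels and Lipschitz, strongly monotone links.

Many familiar links satisfy a different restriction: the label is the largest coordinate of $Wx+\xi$ for a noise vector $\xi$. Gumbel noise gives the softmax. Gaussian noise gives the multinomial probit model, a standard tool for correlated alternatives (Hausman & Wise, 1978). Such links have polynomial sample complexity, and with polynomially bounded parameters a known noise law leads to a tractable convex problem. One might therefore expect an efficient multi-class Isotron, at least when the link is known up to a covariance matrix. We give strong evidence that none exists.

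**Our Contributions:** We prove three lower bounds. Each allows the learner to output a predictor of any form and to know the feature distribution, which we choose.

Our main result, Theorem 2, is that probit classification with unknown covariance needs superpolynomial time at excess error $k^{-6}$. It assumes that learning parity with noise (LPN) is hard for polynomial-size circuits, and it needs no assumption for statistical query (SQ) algorithms. The features have second moment matrix $I$, and the covariance has polynomial condition number. The same instances are learnable in polynomial time once the covariance is revealed.

Theorem 1 treats i.i.d. noise, where the link is symmetric and is specified by one univariate density. Estimating the class probabilities to inverse polynomial accuracy costs $2^{\Omega(k)}$ in the SQ model, and is as hard as LPN on $k-2$ bits.

Theorem 3 shows that for general noise, even excess error $1/8$ has SQ cost superpolynomial in the dimensions, the weight norm and the Lipschitz constant.

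**Related Work:** Lam et al. (2023) and Bao et al. (2026) give practical methods for fitting multi-class links. Multi-class omniprediction competes with all links at once, using a number of samples exponential in $k$ (Hu et al., 2026). Rivkin et al. (2026) sharpen these rates and prove statistical lower bounds for rich loss classes. Gopalan et al. (2024) prove hardness of auditing multi-class calibration. Our bounds concern prediction in a correctly specified model of polynomial sample complexity.

Computational work on the probit model centers on evaluating its Gaussian integrals (McFadden, 1989; Geweke et al., 1994). In our instances these have dimension three, so integration is not the obstacle. Cherapanamjeri et al. (2025) learn a probit model efficiently from best-of-three comparisons, in a setting without features.

The closest lower bound we know is the SQ hardness of multi-class linear classification with random label noise (Diakonikolas et al., 2025). The links in that construction are not monotone. Like that work and Diakonikolas & Kane (2022), we use low-degree monomials as features. Hiding a secret inside a periodic function of a linear form is also a known device (Shamir, 2018; Song et al., 2021), and our SQ counting argument is that of Kearns (1998) and Blum et al. (1994). The new step is to produce a periodic signal from a *monotone* link while keeping all $k$ class probabilities from revealing the secret.

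## 2 Setting and Lower Bounds

### 2.1 Random Utility Links

Let $\xi\in\mathbb R^k$ be integrable and independent of $x$, and suppose that each difference $\xi_i-\xi_j$ has a density. The associated *random utility link* is
$$g_i(u)=\Pr\big(i=\arg\max_j(u_j+\xi_j)\big).$$
It is the gradient of the convex function $\Phi(u)=\mathbb E\max_j(u_j+\xi_j)$ (McFadden, 1981). The probit model has $\xi\sim N(0,\Sigma)$.

The *squared error* of a predictor $\hat p$ is $\mathbb E\|\hat p(x)-g(Wx)\|_2^2$. The *excess error* of a classifier is its misclassification probability minus the Bayes error. If $\hat p$ has squared error $\epsilon$, then $\arg\max\hat p$ has excess error at most $\sqrt{2\epsilon}$.

A learner must succeed with probability $2/3$. A time-bounded learner outputs its predictor as a circuit. An SQ learner has unlimited time, but sees only expectations of functions $f(x,y)\in[-1,1]$ of its choice, up to an adversarial error $\tau$ called the tolerance.

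The following facts use standard arguments. They locate the difficulty.

**Lemma 1.**

(a) *With unlimited time, $O(dk\log k/\epsilon^2)$ samples suffice for squared error $\epsilon$, for all $W$, all unknown random utility links and all feature distributions.*

(b) *If $\xi\sim N(0,\Sigma)$ with known $\Sigma\succeq\sigma^2I$, and $\|W\|_F\le B$, $\|x\|_2^2\le d$, then time $\mathrm{poly}(k,d,B,1/\sigma,1/\epsilon)$ suffices.*

*Proof.* (a) Let $c_\xi(x)=\arg\max(Wx+\xi)$, and let $\xi'$ be an independent copy of $\xi$. Identifying $y$ with its class,
$$\|g(Wx)-y\|_2^2=1-2\Pr\nolimits_\xi\big(c_\xi(x)=y\big)+\Pr\nolimits_{\xi,\xi'}\big(c_\xi(x)=c_{\xi'}(x)\big).$$
For fixed $(x,y)$, both events are determined by the signs of at most $k^2$ linear forms in the $k(d+2)$ parameters $(W,\xi,\xi')$. Counting sign patterns bounds their VC dimension by $O(dk\log k)$. Uniform convergence for these events passes to averages over $\xi,\xi'$. So minimizing the empirical squared loss works.

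(b) Run projected stochastic gradient descent on the calibrated loss $\Phi(\hat Wx)-y^T\hat Wx$ of Agarwal et al. (2014). One draw of $\xi$ gives an unbiased gradient of norm at most $\sqrt{2d}$. After $M$ steps, the averaged iterate has expected excess loss at most $B\sqrt{2d/M}$. The link is $(1/\sigma)$-Lipschitz, so the squared error is at most $2/\sigma$ times the excess loss. Finally, evaluate $g$ by sampling. ∎

We next describe the source of hardness. For $v\in\{0,1\}^n$ and a secret $s\in\{\pm1\}^n$, put
$$a=\sum_{j=1}^n v_j\frac{1-s_j}{2},\qquad \chi=\chi_s(v)=(-1)^a,\qquad s_J=\prod_{j\in J}s_j .$$
An *LPN example* is a pair $(v',y')$ with $v'$ uniform, $y'\in\{\pm1\}$ and $\mathbb E[y'\mid v']=\chi_s(v')/2$. The **LPN assumption** says that every polynomial-size family of randomized circuits recovers a uniform $s$ from such examples with probability below $1/2$, for all large $n$. The classical algorithm of Blum et al. (2003) takes time $2^{O(n/\log n)}$.

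Our features will be a fixed function of a uniform $v$. A learner *finds the parity* if its output yields, without knowledge of $s$, a function $\hat\chi$ that agrees with $\chi_s$ on 90% of inputs. This determines $s$: the bit $s_j$ is the majority value of $\hat\chi(v)\hat\chi(v\oplus\mathbf e_j)$, which can be found by sampling.

**Lemma 2.** *Let $\pi(v)$ be a probability vector, and let $\mathcal J$ be a family of subsets of $[n]$. For $J\in\mathcal J$, let $q^J(v)$ be a vector with sum zero and $|q^J|\le\pi/(2|\mathcal J|)$ entrywise. Suppose none of these depends on $s$, and define the label law*
$$\tilde p_s(v)=\pi(v)+\chi_s(v)\sum_{J\in\mathcal J}s_J\,q^J(v).\tag{1}$$

(a) *Given $\pi$ and the $q^J$, an LPN example can be converted into an example with label law $\tilde p_s$.*

(b) *Suppose the true label law is within total variation $\tau/4$ of $\tilde p_s$. For $n\ge3$, an SQ learner that finds the parity with $M$ queries has $M\tau^{-2}\ge2^{n-1}$.*

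*Proof.* (a) Draw $J\in\mathcal J$ uniformly, set $v=v'\oplus\mathbf 1_J$, and draw the label from the probability vector $\pi(v)+2|\mathcal J|\,y'q^J(v)$. Then $v$ is uniform and independent of $J$, and $\mathbb E[y'\mid v,J]=\chi_s(v)s_J/2$. Averaging gives (1).

(b) Through this conversion, a query becomes $f_0(v')+y'f_1(v')$ with $|f_1|\le1$. Its mean is $\mathbb Ef_0+\frac12\mathbb E[f_1\chi_s]$. By Parseval's identity, the second term exceeds $\tau/2$ in absolute value for at most $\tau^{-2}$ secrets. So the answer $\mathbb Ef_0$ is valid for all other secrets. The output produced from these answers finds at most one parity. The success probability for uniform $s$ is therefore at most $(M\tau^{-2}+1)2^{-n}$. ∎

### 2.2 Warmup: I.I.D. Noise

Noise with i.i.d. coordinates can simulate any network of pairwise contests between classes. We prove the following in Appendix A.1.

**Lemma 3.** *Let $k\ge5$ and $\gamma=k^{-10}$. There are $u^0\in[0,30k^4]^k$ and a probability vector $q\ge k^{-8}/4$ with the following property. For any nondecreasing functions $\varphi_{ij}:\{-k,\dots,k\}\to[-k-1,k+1]$, $i<j$, some i.i.d. noise has an $8\sqrt k$-Lipschitz link with*
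$$g(u^0+w)=q+\gamma\sum_{i<j}\varphi_{ij}(w_i-w_j)(\mathbf e_i-\mathbf e_j)\quad\text{for all }w\in\{0,\dots,k\}^k.$$

**Theorem 1.** *Let $k\ge40$. Consider models with unknown i.i.d. noise, an $8\sqrt k$-Lipschitz link and scores bounded by $31k^4$, whose features are a constant and $k-2$ uniform signs. An SQ learner that attains squared error $k^{-21}$ on all of them has $M\tau^{-2}\ge2^{k-3}$. A learner that does so in time $T$ solves LPN on $k-2$ bits in time $T\cdot\mathrm{poly}(k)$, given $\mathrm{poly}(k)$ bits of advice.*

*Proof.* Let $n=k-2$, and call the last two classes $\mathsf A$ and $\mathsf B$. Attach class $j\le n$ to the hub $H(j)=\mathsf A$ if $s_j=-1$, and to $H(j)=\mathsf B$ otherwise. Use the scores $u^0+w$, where
$$w_{\mathsf A}=a,\qquad w_{\mathsf B}=0,\qquad w_j=w_{H(j)}+v_j .$$
These are affine in $v$. Let $\varphi_{j,H(j)}(r)=r$ and $\varphi_{\mathsf{AB}}(r)=r+(-1)^r/2$, and let the other $\varphi_{ij}$ vanish. All are nondecreasing on the integers. With $|v|=\sum_jv_j$, Lemma 3 gives
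$$p_j=q_j+\gamma v_j,\qquad p_{\mathsf A}=q_{\mathsf A}+\gamma\chi/2,\qquad p_{\mathsf B}=q_{\mathsf B}-\gamma|v|-\gamma\chi/2 .$$
This is (1) with $\mathcal J=\{\emptyset\}$. If the squared error is at most $\gamma^2/40$, the sign of $\hat p_{\mathsf A}-q_{\mathsf A}$ finds the parity. Apply Lemma 2. ∎

Monotonicity forces $\mathsf A$ to take more and more mass from $\mathsf B$ as $a$ grows. In the binary case this trend is what a learner exploits. Here $\mathsf A$ loses the same amount to the classes attached to it, and only the parity remains.

### 2.3 Gaussian Noise with Unknown Covariance

Let $\mathcal P_k$ be the set of $k$-class probit models, together with their feature distributions, in which

- $d\le k$, $x\in\{\pm1\}^d$ and $\mathbb E[xx^T]=I$;
- $\|Wx\|_\infty\le1$ almost surely;
- $\Sigma$ is a positive semidefinite matrix of rank two plus a multiple of $I$, and $k^{-10}I\preceq\Sigma\preceq kI$.

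Here $\|W\|_F^2\le k$. By Lemma 1, $\mathcal P_k$ has polynomial sample complexity, and it is learnable in polynomial time if $\Sigma$ is revealed.

**Theorem 2.** *Fix any constant $\kappa$. Consider the task of attaining excess error $k^{-6}$ on every member of $\mathcal P_k$, for all large $k$.*

(a) *Under the LPN assumption, no learner does this in time $k^\kappa$.*

(b) *No SQ learner does this with $k^\kappa$ queries of tolerance $k^{-\kappa}$.*

*Both statements also hold for squared error $k^{-13}$.*

The warmup does not carry over, because Gaussian noise does not let us prescribe each contest separately. Approximating it to a fixed polynomial accuracy would not help either, since a learner with more samples could read the secret from the approximation error. We must make that error smaller than any prescribed power of $1/k$ while the signal stays above $k^{-5}$.

We arrange the classes in two rows. The first Gaussian factor picks a class within each row, by cutting the real line into short cells. The second factor decides between the rows. The classes come in pairs, and the secret determines which member of each pair lies in which row. A small public change in the class probabilities then makes one row slide along the other by $a$ half-periods. How the rows line up depends on the parity of $a$, and this affects the probabilities at third order.

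Sliding also creates many unwanted terms. To every order, however, each class probability has the form $P+\chi Q$ with $P$ and $Q$ of low degree. We remove the secret from $P$ one order at a time, by adding low-degree corrections to the scores. This is similar in spirit to the use of correctors in periodic homogenization. Lemma 2 then simulates the term $\chi Q$. The proof is in Appendix A.2.

### 2.4 Constant Accuracy

The preceding bounds concern inverse polynomial accuracy. For general noise, hardness persists at a constant.

**Theorem 3.** *For infinitely many $N$ there is a family of random utility models with $x\in\{\pm1\}^d$, in which $k$, $d$, $\|W\|_F$ and the Lipschitz constant of $g$ are at most $N$, with the following property. Every SQ learner with excess error at most $1/8$ on the family has $M\tau^{-2}\ge\exp(\Omega(\log^{6/5}N))$.*

The proof, in Appendix A.3, concentrates the oscillation of the warmup on the typical values of $a$.

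## 3 Discussion

Restricting the link can remove the statistical difficulty of multi-class isotonic regression and leave the computational one in place. Under the LPN assumption this happens already for Gaussian noise with two factors. Preconditioning the features cannot help, since they are already isotropic. The conclusion applies to simulated likelihood, posterior sampling and neural networks alike, as Theorem 2 does not restrict the method.

Our bounds use specially chosen feature distributions. For the probit model, they do not settle the complexity at constant accuracy or with a covariance of constant condition number.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

The integers $b_i=2k^2i+i^2\le3k^3$ form a Sidon set: $b_i+b_j$ determines $i+j$ and $i^2+j^2$, hence the multiset $\{i,j\}$. Give the pairs $e=\{i<j\}$ distinct positive multiples $\ell_e$ of $10k^3$, and let $u^0=10k\,b$.

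Each noise coordinate is $10kG+O+U$, with $U$ independent and uniform on $[-1/8,1/8]$. To draw $(G,O)$, choose each *type* $(e,i)$, $i\in e$, with probability $k^{-4}$, and set $G=\ell_e-b_i$. If $i$ is the smaller element of $e$, set $O=0$. Otherwise draw $O$ from a law $O_e$ on the half-integers in $[-k-\frac12,k+\frac12]$. With the remaining probability, set $G=O=0$. The uniform term gives $\|g(u)-g(u')\|_1\le8\|u-u'\|_1$, which implies the Lipschitz bound.

The *level* of class $i'$ is $b_{i'}+G$. A class of strictly higher level always has higher utility. Two distinct classes $i',j'$ share a level only if they have types $(e,i),(e,j)$ with the same $e$ and $b_{i'}-b_i=b_{j'}-b_j$. The Sidon property then forces $i'=i$ and $j'=j$.

So the only ties are between the two members of a pair $e$, at level $\ell_e$. The probability $\gamma_e$ that this tie is at the top does not depend on the laws $O_e$, and
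$$\gamma_e\ge k^{-8}(1-k^{-2})^k\ge k^{-8}/2.$$
In that event $i$ beats $j$ exactly when $O_e<w_i-w_j$. Choose
$$\Pr(O_e<r)=\tfrac12+\frac{\gamma}{\gamma_e}\varphi_e(r)\qquad(r=-k,\dots,k),$$
which is nondecreasing and lies in $[0,1]$. The formula follows, with $q_i$ equal to the probability that $i$ alone has the top level, plus $\sum_{e\ni i}\gamma_e/2$. ∎

### A.2 Proof of Theorem 2

**Conventions.** Take $\kappa$ to be a positive integer and set $t=2\kappa+10$. Let $n$ be even, $m=n+2$ and $h=n^{-C}$. We write $O_*(\rho)$ for a quantity bounded by $n^K\rho$, where $K$ depends only on $t$. The proof has a number of steps bounded in terms of $t$. Each holds once the integer $C$ exceeds a threshold depending on $t$ and $n$ is large, and we fix $C$ above all these thresholds. The standard normal density and distribution function are $\phi$ and $F$.

We use indices $l=im+j$ with $0\le j<m$ and $|i|\le2n/h$, and put $z_i=ih$. An index is *inner* if $|z_i|\le n$. Consider a quantity indexed by $l$ and a sign $c$. It has *low degree* if, for each fixed $(j,c)$, it is a polynomial in $(z_i,v,s)$ whose degree is bounded in terms of $t$ alone. Its coefficients may depend on $n$ and $h$. We take them in the basis of powers of $z_i$ times Fourier characters of $(v,s)$. A sum of a polynomial over consecutive integers is a polynomial in the endpoint, so partial sums over $l$ preserve low degree.

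**The noise.** The classes are the pairs $(l,b)$ with $b=\pm1$, so $h^{-1}\le k\le h^{-2}$. Extend the secret by $s_0=s_{m-1}=1$. Class $(l,b)$ lies in *row* $c=bs_j$. Until the last step we index classes by $(l,c)$. With independent standard normal variables, let
$$\xi_{l,c}=\lambda_lZ_1+\tfrac c2Z_2+h^5\zeta_{l,c},\qquad \lambda_0=0,\qquad \lambda_l-\lambda_{l-1}=\Delta_l=\begin{cases}2h^2,&j=0,\\ h^2,&j\ne0.\end{cases}$$
Since $\sum_l\Delta_l=O_*(h)$, the covariance satisfies the conditions of $\mathcal P_k$.

**The scores.** Put $\bar v_0=0$, $\bar v_j=v_j$ for $1\le j\le n$, and $\bar v_{m-1}=-|v|-2/m$. Let
$$w_j=-s_j\bar v_j,\qquad \omega=\sum_{j=0}^{m-1}w_j=2a+\frac2m,\qquad \sigma_c=\frac{c\,h\omega}{8}.$$
A *design* consists of low-degree quantities $\eta_l^c$ and $\mu=\mu(v,s)$ that are $O_*(h^2)$ everywhere. It defines *knots* and scores by
$$T_l^c=\frac{lh}{m}+\sigma_c+\eta_l^c,\qquad u_{0,c}=\frac{c\mu}2,\qquad u_{l-1,c}-u_{l,c}=\Delta_lT_l^c .$$
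The scores have low degree and are $O_*(h)$. Let $x(v)$ list all Fourier characters of $v$ up to that degree. Then $u=Wx(v)$ for a matrix $W$ depending on $s$, and $d\le1/h$. So every design gives a member of $\mathcal P_k$ for each $s$.

**The class probabilities.** We condition on $|\zeta_{l,c}|\le n$ for all classes. The $\zeta_{l,c}$ remain i.i.d., and the label law changes by $e^{-\Omega(n^2)}$.

In row $c$, consecutive lines $z\mapsto u_{l,c}+h^5\zeta_{l,c}+\lambda_lz$ cross at
$$\hat T_l^c=T_l^c+h^5(\zeta_{l-1,c}-\zeta_{l,c})/\Delta_l=T_l^c+O_*(h^3).$$
These points increase with $l$. So line $l$ is highest on the *cell* $I_l^c=[\hat T_l^c,\hat T_{l+1}^c]$, and the upper envelope of the row is
$$V_c(z)=\frac{c\mu}{2}+h^5\zeta_{0,c}+\sum_{l>0}\Delta_l(z-\hat T_l^c)_++\sum_{l\le0}\Delta_l(\hat T_l^c-z)_+ .\tag{2}$$
Moving each knot by at most $\rho$ changes $V_c$ by $O_*(h\rho)$. Corresponding knots of the two rows differ by $O_*(h)$. Hence $D=V_+-V_-$ satisfies
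$$D=O_*(h^2),\qquad D'=O_*(h).\tag{3}$$

Given $Z_1=z$ and $\zeta$, row $c$ wins with probability $F(cD(z))$. An inner class therefore has probability $\nu_iR_{l,c}$, where $\nu_i=h\phi(z_i)/(2m)$ and
$$R_{l,c}=\frac mh\,\mathbb E_\zeta\int_{I_l^c}H(z)\,dz,\qquad H(z)=2F(cD(z))\,\frac{\phi(z)}{\phi(z_i)}.\tag{4}$$
The other classes have total probability at most $\Pr(|Z_1|>n-1)=e^{-\Omega(n^2)}$.

**The target.** For inner classes, define
$$R^*_{l,c}=\frac1{\mathcal Z}\Big[1-hz_i\Big(\frac{j+1/2}{m}+\frac{m\,cw_j}{8}\Big)+n^5h^2\,\mathbf 1\{j=0\}\Big],\qquad \pi_{l,b}=\nu_iR^*_{l,c}.$$
Set $\pi=0$ on the other classes, and choose $\mathcal Z$ so that $\pi$ sums to one. The terms odd in $z_i$ cancel, so $\mathcal Z$ is a constant. By the midpoint rule, $\mathcal Z=1+O_*(h^2)$. Since $cw_j=-b\bar v_j$, **the law $\pi$ does not depend on $s$**.

The proof rests on four lemmas. Their estimates hold for all inner classes and all $(v,s)$.

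**Lemma 4.** *If $P,Q$ have low degree and $P+\chi Q=O_*(\rho)$, then all coefficients of $P$ and $Q$ are $O_*(\rho)$.*

*Proof.* Fix $(i,j,c)$ and take $(v,s)$ uniform. As a function of $(v,s)$, $\chi$ is the inner product function, whose Fourier coefficients all have modulus $2^{-n}$. Since $P$ and $Q$ have polynomially many coefficients,
$$|\mathbb E[\chi PQ]|\le O_*(2^{-n})\|P\|_2\|Q\|_2 .$$
Thus $\|P\|_2^2+\|Q\|_2^2\le2\|P+\chi Q\|_2^2$, and each Fourier coefficient is $O_*(\rho)$. Such a coefficient is a polynomial of bounded degree in $z_i$. Interpolate it at $z_i=0,1,2,\dots$, which are inner grid points. ∎

**Lemma 5.** *For every design, there are low-degree $P,Q$ with $R=P+\chi Q+O_*(h^t)$. Moreover, summing over inner classes,*
$$\sum\nu_i(P-R^*)=O_*(h^t),\qquad \sum\nu_iQ=O_*(h^t).\tag{5}$$

*Proof.* We have $\sigma_c-\sigma_{-c}=c\,(ah/2+h/(2m))$, and $m$ is even. Up to $O_*(h^2)$, the knots of one row are therefore the midpoints of the cells of the other. So $I_l^c$ contains exactly one knot of row $-c$, with index
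$$l'=l+\frac{c\,am}{2}+\frac{1+c}{2}=i'm+j'.$$
Fix $j$, $c$ and the parity $\iota\in\{0,1\}$ of $a$. Then $j'$ and $i'-i-c(a-\iota)/2$ are constants. In particular, $z_{i'}$ is a polynomial in $(z_i,v,s)$.

The knot $l'$ splits $I_l^c$ into two intervals, and $D$ is affine on each. Their endpoints and the two affine functions are polynomials of bounded degree in $(z_i,v,s)$ and the five i.i.d. variables
$$\zeta_{l-1,c},\quad\zeta_{l,c},\quad\zeta_{l+1,c},\quad\zeta_{l'-1,-c},\quad\zeta_{l',-c}.$$

On the cell, $\phi(z)/\phi(z_i)=\exp((z_i^2-z^2)/2)$ has exponent $O_*(h)$, and (3) bounds the argument of $F$. Replace $\exp$ and $F$ by their Taylor polynomials of degree $t$. This changes (4) by $O_*(h^t)$. Integrating and averaging over the five variables leaves a low-degree quantity $R^{(\iota)}$. Take $P=(R^{(0)}+R^{(1)})/2$ and $Q=(R^{(0)}-R^{(1)})/2$.

Finally, $\sum\nu_i(R-R^*)$ is exponentially small. The two sums in (5) are low-degree polynomials in $(v,s)$, so Lemma 4 bounds each. ∎

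**Lemma 6.** *Some design satisfies $R=R^*+\chi Q+O_*(h^t)$.*

*Proof.* We show by induction on $r=2,\dots,t$ that some design makes all coefficients of $P-R^*$ of size $O_*(h^r)$.

*Base case.* Take $\mu=0$ and
$$\eta_l^c=-\frac{c\,h^2z_i}{8}\sum_{j'<j}\Big(w_{j'}-\frac\omega m\Big).$$
The full sum over $j'<m$ vanishes. So for every $j$,
$$\frac mh|I_l^c|=1-\frac{c\,hz_i(mw_j-\omega)}{8}+O_*(h^2).$$
By (3), $H(z)=1-z_i(z-z_i)+O_*(h^2)$ on the cell. Its average there is
$$1-hz_i\Big(\frac{j+1/2}{m}+\frac{c\,\omega}{8}\Big)+O_*(h^2).$$
Multiplying gives $R=R^*+O_*(h^2)$. Now apply Lemmas 5 and 4.

*Effect of a correction.* Let $2\le r<t$. Add $\delta_l^c=O_*(h^r)$ to $\eta_l^c$, where $\delta_{l+1}^c-\delta_l^c=O_*(h^{r+1})$, and add $\delta\mu=O_*(h^r)$ to $\mu$. We claim that $R_{l,c}$ changes by
$$-z_i\delta_l^c+\frac mh(\delta_{l+1}^c-\delta_l^c)+2\phi(0)\,c\,\delta\mu+O_*(h^{r+1}).\tag{6}$$
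Near the cell, (3) gives $H=1+O_*(h)$ and $H'=-z_i+O_*(h)$. Also $\frac mh|I_l^c|=1+O_*(h)$. With $H$ fixed, translating the cell by $\delta_l^c$ gives the first term. Moving its right endpoint by $\delta_{l+1}^c-\delta_l^c$ gives the second. Finally, $D$ changes by $\delta\mu+O_*(h^{r+1})$, by (2), which gives the third.

*Choice of the correction.* Write $R^*-P=f_j^c(z_i)$, suppressing $(v,s)$. By induction its coefficients are $O_*(h^r)$. Let
$$\bar f^c=\frac1m\sum_jf_j^c,\qquad \alpha_c=\int\bar f^c(z)\phi(z)\,dz .$$
The sum $\sum\nu_i(R^*-P)$ is a Riemann sum for $(\alpha_++\alpha_-)/2$, with error $O_*(h^{r+1})$. So (5) gives
$$\alpha_++\alpha_-=O_*(h^{r+1}).\tag{7}$$

The Hermite polynomials satisfy $\mathrm{He}_p'-z\mathrm{He}_p=-\mathrm{He}_{p+1}$. Hence Stein's equation
$$A_c'(z)-zA_c(z)=\bar f^c(z)-\alpha_c$$
has a low-degree solution with coefficients $O_*(h^r)$. Set
$$\delta_l^c=A_c(z_i)+\frac hm\sum_{j'<j}\big(A_c'+f_{j'}^c-\bar f^c\big)(z_i),\qquad \delta\mu=\frac{\alpha_+}{2\phi(0)}.$$
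These have low degree. The coefficient bounds make them $O_*(h^r)$ for all classes, inner or not, so we again have a design. Furthermore,
$$\frac mh(\delta_{l+1}^c-\delta_l^c)=\big(A_c'+f_j^c-\bar f^c\big)(z_i)+O_*(h^{r+1}).$$
For $j<m-1$ this is exact. For $j=m-1$ it follows from $A_c(z+h)=A_c(z)+hA_c'(z)+O_*(h^{r+2})$.

So (6) equals $f_j^c-\alpha_c+c\,\alpha_++O_*(h^{r+1})$, which is $f_j^c+O_*(h^{r+1})$ by (7). The new design thus has $R=R^*+\chi Q+O_*(h^{r+1})$, with the old $Q$. Compare this with its own expansion from Lemma 5. Lemma 4 completes the induction. ∎

The corrections cannot remove the parity term, as we now show.

**Lemma 7.** *Let $\beta(y)=\{y\}(1-\{y\})/2$, where $\{y\}$ is the fractional part. Let $\theta_{j,c}$ be the average of $\beta(y+\frac12)-\beta(y)$ over $y\in[\frac jm,\frac{j+1}m]+\frac{c}{2m}$. For every design,*
$$Q_{l,c}=\phi(0)h^3\theta_{j,c}+O_*(h^4).$$

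*Proof.* Let $\bar V_c$ be (2) with $\eta$, $\mu$ and $\zeta$ set to zero. Its slope increases by $h^2$ on a grid of spacing $h/m$, and by a further $h^2$ on a grid of spacing $h$. For $|z|\le n+1$ and $y=(z-\sigma_c)/h$, summing gives
$$\bar V_c(z)=h^3\Big[\frac{m+1}{2}y^2-y+\beta(y)+\frac1m\beta(my)\Big].$$
For $z-z_i=O_*(h)$, comparing (2) term by term gives
$$V_c(z)-\bar V_c(z)=\frac{c\mu}{2}-\sum_{0<l''\le im}\Delta_{l''}\eta_{l''}^c+O_*(h^4),$$
where the sum means $-\sum_{im<l''\le0}$ if $i<0$. Indeed, removing $\zeta$ changes the envelope by at most $nh^5$. Then all but $O_*(1)$ knots near $z_i$ contribute exactly the displayed terms, and each exception costs $O_*(h^4)$. The displayed sum has low degree.

Apply these formulas to both rows. On $I_l^c$,
$$cD(z)=S(z)+h^3\Big[\beta(y)-\beta\big(y+\tfrac{c\omega}4\big)+\tfrac1m\beta(my)-\tfrac1m\beta\big(my+\tfrac{cm\omega}4\big)\Big]+O_*(h^4).$$
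Here $S$ is a polynomial of bounded degree in $(z,z_i,v,s)$, the same for both parities. Substitute into (4), using $2F(cD)=1+2\phi(0)cD+O_*(h^6)$. The terms $1$ and $S$ contribute a low-degree quantity up to $O_*(h^4)$, by Taylor expansion as in Lemma 5.

The bracket contributes $2\phi(0)h^3$ times its average over $y\in[\frac jm,\frac{j+1}m]$, again up to $O_*(h^4)$. Its first term has a constant average. Its last two terms cancel, since each is averaged over a full period. With $y'=y+c/(2m)$, its second term is
$$-\beta\big(y'+\tfrac{ca}2\big)=-\tfrac12\big[\beta(y')+\beta(y'+\tfrac12)\big]+\tfrac\chi2\big[\beta(y'+\tfrac12)-\beta(y')\big].$$
Thus $R$ is a low-degree quantity plus $\chi\,\phi(0)h^3\theta_{j,c}+O_*(h^4)$. Lemma 4 identifies $Q$. ∎

Fix the design of Lemma 6, and let $p$ be the resulting label law.

**The Bayes classifier computes the parity.** The classes $(0,+)$ and $(0,-)$ have the same target probability $\pi_0$. Every other class has $\pi_{l,b}\le e^{-h^2/4}\pi_0$. For $j=0$ and $i\ne0$, the ratio $\pi_{l,b}/\pi_0$ is at most $\exp(-i^2h^2/2+|i|h^2/(2m))$. For $j\ne0$, it is at most
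$$\frac{e^{-z_i^2/2}(1+n^2h|z_i|)}{1+n^5h^2}\le\frac{e^{n^4h^2/2}}{1+n^5h^2}.$$
By Lemmas 6 and 7, $p=\pi\,(1+O_*(h^3))$ on inner classes. So both $(0,\pm)$ exceed every other class by at least $\pi_0h^2/5\ge h^5$.

For $|y|\le\frac12$ we have $\beta(y+\frac12)-\beta(y)=\frac18-\frac{|y|}2$. Hence $\theta_{0,-}-\theta_{0,+}=3/(8m)$, and
$$p_{0,-}-p_{0,+}=\chi\,\nu_0h^3\Big(\frac{3\phi(0)}{8m}+O_*(h)\Big).$$
Since $s_0=1$, row and label agree for these two classes. For every $v$, the most likely class is therefore $(0,-\chi)$, by a margin of at least $h^5$. A classifier with excess error $k^{-6}\le h^5/10$ finds the parity.

**The examples can be simulated.** Return to the labels $(l,b)$. For inner classes, put
$$q_{l,b}=\nu_i\Big(\frac{1+bs_j}{2}Q_{l,+}+\frac{1-bs_j}{2}Q_{l,-}\Big)-\pi_{l,b}\sum\nu Q,$$
where $\sum\nu Q$ is the second sum in (5). Put $q=0$ elsewhere. Then $q$ sums to zero, and $|q|\le O_*(h^3)\pi$. By Lemma 6 and (5), $p$ is within total variation $O_*(h^t)\le h^{t-1}$ of $\pi+\chi q$.

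Expand $q=\sum_{J\in\mathcal J}s_Jq^J(v)$ in the characters of $s$. The degree is bounded, so $|\mathcal J|=O_*(1)$. Each $q^J$ sums to zero, and $|q^J|\le O_*(h^3)\pi\le\pi/(2|\mathcal J|)$. So Lemma 2 applies.

For (a), the entries of $\pi$ and $q^J$ are polynomials of bounded degree in $v$ that do not depend on $s$. Store their coefficients to $n$ bits of precision as advice. This causes negligible error. A learner running in time $k^\kappa$ uses at most $h^{-2\kappa}$ examples, so simulated examples change its success probability by $o(1)$. Since $k\le n^{2C}$, we obtain polynomial-size circuits that recover $s$ with probability $2/3-o(1)$. This contradicts the LPN assumption.

For (b), we have $h^{t-1}\le k^{-\kappa}/4$. Lemma 2(b) would give $k^{3\kappa}\ge2^{n-1}$, which fails for large $n$.

Finally, squared error $k^{-13}$ implies excess error at most $k^{-6}$. ∎

### A.3 Proof of Theorem 3

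Let $n$ be a large multiple of $4$. The secret is a set $S\subset[n]$ of size $n/2$. Put
$$a=\sum_{j\in S}v_j,\qquad z=\frac{4a}{n}-1,\qquad \psi_S=(-1)^a(1-z^2)^{\lceil n^{0.9}\rceil}.$$
Since $\mathbb Ez^2=2/n$, we have $\mathbb E|\psi_S|=1-o(1)$. The Fourier support of $\psi_S$ consists of subsets of $S$ of size greater than $n/3$. By random choice, there are $2^{\Omega(n)}$ sets $S$ with pairwise intersections of size at most $n/3$. Their functions $\psi_S$ are orthogonal.

**The classes.** Let $r=\lceil n^{0.4}\rceil$. A random *probe* is a fair sign $\sigma$ together with a tuple $R$ of independent uniform indices in $[n]$. The tuple has length $1$ with probability $1/n$, and length $r$ otherwise. The classes are two hubs $\mathsf A,\mathsf B$ and all triples $(\sigma,R,b)$, where $b$ is a bit string of the same length as $R$. Attach a triple to $\mathsf A$ if
$$\frac\sigma2+\sum_{i:\,R_i\in S}(2b_i-1)>0,$$
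and to $\mathsf B$ otherwise.

Let $\ell(a)$ be the probability that $(\sigma,R,v_R)$ is attached to $\mathsf A$. The probes of length $r$ contribute a nondecreasing function of $a$, and those of length $1$ contribute $(a/n+1/4)/n$. So $\ell$ increases by at least $n^{-2}$ per step and lies in $[\frac1{4n},1-\frac1{4n}]$. Coupling with the case $z=0$ gives $|\ell-\frac12|\le r|z|$. By Hoeffding's inequality, $\ell$ is within $e^{-rz^2/8}+1/n$ of $\mathbf 1\{z>0\}$.

**A monotone representation.** Let $f=\ell+0.45\,\psi_S$. For $|z|\le n^{-0.42}$ we have $f\in[0.04,0.96]$. For larger $|z|$ we have $|\psi_S|\le e^{-n^{0.06}}$, so $f$ lies in $[0,1]$ and is increasing on each side.

Consider the window of integers $a$ with $|z|\le n^{-0.19}$. It has an odd number $\rho=O(n^{0.81})$ of points. At its ends, $f$ equals $o(1)$ and $1-o(1)$. Its values inside the window lie between these two.

Let $U$ be the polynomial interpolating $f$ on the window, plus $K\prod_{a'}(a-a')$, where the product runs over the window. For a suitable $K=n^{O(\rho)}$, $U$ increases by at least $1$ at each step that is not inside the window. Hence some $1$-Lipschitz distribution function $G$ with bounded support satisfies $G(U(a))=f(a)$ for all $a$.

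**The model.** Set $u_{\mathsf A}=U(a)$ and $u_{\mathsf B}=0$. A triple has the score of its hub, plus $2$ if $b=v_R$ and minus $2$ otherwise. The noise selects one of three contests, each with probability $1/3$:

1. $\mathsf A$ meets $\mathsf B$, with $\xi_{\mathsf A}=0$ and $\xi_{\mathsf B}\sim G$.
2. A probe is drawn, and $\mathsf A$ meets the triples of that probe that are attached to it. All have independent uniform noise on $[0,1]$.
3. The same, with $\mathsf B$ in place of $\mathsf A$.

Classes outside the contest get independent uniform noise on a unit interval far enough below zero that they cannot win on any of our inputs. Each difference $\xi_i-\xi_j$ has density at most $1$, so the link is $2k^2$-Lipschitz.

The scores have degree $O(n^{0.81})$ in $v$. Take all Fourier characters up to this degree as features. Then $k$, $d$, $\|W\|_F$ and the Lipschitz constant are at most $N=2^{n^{5/6}}$.

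A triple has probability $\frac13\Pr(\sigma,R)\,\mathbf 1\{b=v_R\}$, which does not depend on $S$. The hubs have
$$p_{\mathsf A}=\tfrac13(f+1-\ell)=\tfrac13+0.15\,\psi_S,\qquad p_{\mathsf B}=\tfrac13-0.15\,\psi_S .$$

**The lower bound.** Answer each query as if $\psi_S=0$. By Bessel's inequality, each answer is valid for all but $\tau^{-2}$ of the sets $S$. Encode the output classifier as $\hat c=1,-1,0$ according as it predicts $\mathsf A$, $\mathsf B$ or a triple. Its accuracy is at most $\frac13+0.15\,\mathbb E[\hat c\,\psi_S]$, while the Bayes accuracy is $\frac13+0.15-o(1)$.

Excess error $1/8$ therefore requires $\mathbb E[\hat c\,\psi_S]\ge1/7$. By Bessel's inequality again, this holds for at most $49$ sets. So
$$M\tau^{-2}\ge2^{\Omega(n)}=\exp\big(\Omega(\log^{6/5}N)\big).\qquad∎$$
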